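\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{enumitem}
\setlist{itemsep=0pt,topsep=4pt}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ag}{\mathrm{Ag}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\EN}{\mathrm{EN}}
\newcommand{\Spec}{\mathrm{Spec}}
\newcommand{\same}{\mathsf{eq}}
\newcommand{\Vout}{V^{\mathit{out}}}

\begin{document}
\title{A dichotomy for logical obstructions to equality negation and other finite tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A dichotomy for logical obstructions}
\institute{}
\maketitle

\begin{abstract}
Goubault, Lazi\'c, Ledent and Rajsbaum showed that no positive epistemic formula about inputs witnesses the unsolvability of two-process equality negation. Such formulas can be written with two variables ranging over worlds. We ask how many variables a positive, possibly infinitary, formula needs in order to refute a task in $N$ rounds of iterated immediate snapshot. For every finite unsolvable task, we prove that this number is either bounded or exponential in $N$. It is exponential exactly when adding layers of $2$-set agreement to the model makes the task solvable. For three processes, it is either bounded or $\Theta(2^N)$. Equality negation exhibits both behaviors. For two processes, exactly three variables are needed. For $n\geq 3$ processes, we show that the version with consecutive thresholds is unsolvable for every nontrivial threshold, which settles the cases left open at DISC 2019, and that refuting it takes $\Omega(2^N)$ variables.
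\end{abstract}

\section{Introduction}

\subsubsection{Background.}
In a distributed \emph{task}, each of $n$ processes receives an input and, after communicating, chooses an output. The task says which combinations of inputs and outputs are valid. Wait-free solvability is usually studied in the \emph{iterated immediate snapshot} model, where each round of communication subdivides the complex of inputs~\cite{HKR}.

Goubault, Ledent and Rajsbaum~\cite{GLR} recast this theory in dynamic epistemic logic (DEL). The executions with $N$ rounds form an epistemic model $\cP_N$, the valid input/output pairs form a model $\cO$, and a solution is a morphism $\cP_N\to\cO$. The truth of a positive formula pulls back along morphisms. Hence a positive formula that is valid in $\cO$ and not in $\cP_N$ proves that $N$ rounds do not suffice. Such a formula is called a \emph{logical obstruction}.

\subsubsection{Motivation.}
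Goubault, Lazi\'c, Ledent and Rajsbaum~\cite{source} found that this method is incomplete. The two-process \emph{equality negation} task of Lo and Hadzilacos~\cite{LH} is unsolvable, yet it has no epistemic obstruction. Together with van Ditmarsch, they later placed this example in the class of epistemic covering tasks~\cite{covering}. Set agreement has obstructions for one round that use distributed knowledge, the first of which is due to Nishida (see~\cite{YN}). However, Hoshino~\cite{Hoshino} showed that distributed knowledge gives no obstruction to three-process $2$-set agreement with several rounds. Another approach adds atoms for decision values~\cite{source,covering,Nishimura}. The formula is then evaluated relative to a hypothetical decision map, and one must still show that it fails for every such map.

The negative results above concern particular modal languages, so one might hope that a few more operators would repair the method. To test this hope, we use a measure that does not depend on the choice of operators. Positive formulas built with knowledge, distributed knowledge, common knowledge and fixpoints can all be written with two variables ranging over worlds, provided infinite conjunctions and disjunctions are allowed. We define the \emph{width} $w_\T(N)$ of a task $\T$ as the least number of variables in a positive infinitary obstruction for $N$ rounds, with atoms for inputs only. In these terms, the argument of~\cite{source} shows that equality negation has width greater than two.

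The limits of impossibility arguments have also been studied through extension-based and valency proofs~\cite{AAEGZ,ACR}, and Shi and Liu~\cite{SL} characterize the colorless tasks that have no extension-based proof. Those works restrict the way a prover explores executions. Here the prover may inspect any executions, and we count how many it must consider at once.

\subsubsection{Contributions.}
Our main result (Theorem~\ref{thm:main}) covers every finite task $\T$, colorless or not, for any number $n\ge2$ of processes. Suppose that $\T$ is unsolvable and has $f$ input configurations.
\begin{itemize}
\item If $\T$ remains unsolvable when layers of $2$-set agreement are added to the model, then one sentence with $2\,n!\,f$ variables is an obstruction for all $N$.
\item Otherwise $w_\T(N)=2^{\Theta(N)}$, and for three processes $w_\T(N)=\Theta(2^N)$.
\end{itemize}
In the second case, every positive logic over input atoms with a bounded number of variables fails once $N$ is large. The same dividing line governs the size of resolution and bounded-depth Frege proofs about decision atoms (Theorem~\ref{thm:proofs}).

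We also locate equality negation in this dichotomy. For two processes its width is exactly three, and we give an explicit obstruction that mentions inputs only (Theorem~\ref{thm:two}). In the $n$-process version of~\cite{DISC19} with consecutive thresholds, the processes must agree exactly when there are more than $t$ distinct inputs. That paper proves unsolvability when $t\le n/2$ or $n-t$ is odd, and leaves the other cases open. We prove unsolvability for all $n\ge3$ and $1\le t<n$, given at least $t+1$ input values, and we show that the width is $\Omega(2^N)$ (Theorem~\ref{thm:many}).

\subsubsection{Organization.}
Section~\ref{sec:prelim} sets up the models and the pebble strategies that characterize width. Section~\ref{sec:two} treats two-process equality negation. The dichotomy is proved in Section~\ref{sec:general}, and Section~\ref{sec:many} applies it to equality negation with more processes.

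\section{Preliminaries}
\label{sec:prelim}

\subsection{Simplicial models and positive formulas}

Fix a set $\Ag$ of $n\ge2$ agents, also called processes or colors. A \emph{simplicial model} is a finite pure simplicial complex of dimension $n-1$ in which every vertex $v$ has a color $\chi(v)\in\Ag$ and a label $\mathsf{input}_{\chi(v)}^{i}$, and every facet has one vertex of each color. Facets are called \emph{worlds}. The atoms true in a world are the labels of its vertices. We write $X\sim_aY$ when the worlds $X$ and $Y$ have the same vertex of color $a$. A \emph{morphism} is a simplicial map that preserves colors and labels.

\paragraph{Syntax.}
\emph{Positive formulas} are given by
\[
\phi::= p(x)\mid\neg p(x)\mid x\not\sim_a y\mid\bigwedge_{j\in J}\phi_j\mid\bigvee_{j\in J}\phi_j\mid\forall x\,\phi ,
\]
where $p$ is an atom, $a\in\Ag$, and $J$ is countable. A formula has $k$ variables if at most $k$ variable names occur in it; names may be reused. We abbreviate $\bigvee_a x\not\sim_ay$ as $x\ne y$.

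\paragraph{Semantics.}
Variables range over worlds, and the connectives have their usual meaning. Knowledge and distributed knowledge are expressed by
\[
(K_a\phi)(x)=\forall y\,\bigl(x\not\sim_ay\vee\phi(y)\bigr),\qquad
(D_A\phi)(x)=\forall y\,\Bigl(\bigvee_{a\in A}x\not\sim_ay\vee\phi(y)\Bigr).
\]
On finite models, common knowledge and the fixpoints of the $\mu$-calculus are countable conjunctions or disjunctions of their approximations. So positive formulas using any of these operators need only two variables.

\subsection{The iterated immediate snapshot model}
\label{sec:iis}

An \emph{input model} $\I$ is a simplicial model whose vertices are pairs $(a,i)$, colored $a$ and labeled $\mathsf{input}_a^i$. We write $f$ for its number of facets. A \emph{finite task} $\T$ assigns to each input facet a nonempty set of \emph{valid} vectors $(d_a)_{a\in\Ag}$ over a finite set $\Vout$. Its \emph{output model} $\cO$, which is the product update $\I[\T]$ of~\cite{source}, has a facet $\{(a,i_a,d_a)\mid a\in\Ag\}$ for each input facet $\{(a,i_a)\mid a\in\Ag\}$ and each vector valid for it.

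In a \emph{round} of immediate snapshot, an adversary chooses an ordered partition of $\Ag$. Each process then sees the states of the processes in its own block and in the earlier blocks. The sets seen in one round are therefore nested. Processes remember and forward everything they see, and we say that a process has \emph{heard of} whatever occurs in its state.

The \emph{protocol model} $\cP_N$ has the states after $N$ rounds as vertices, each labeled by the input of its process, and the executions as worlds. For $n=2$ this is the layered message-passing model of~\cite{source}. The task is \emph{solvable in $N$ rounds} if there is a morphism $\cP_N\to\cO$, and \emph{unsolvable} if there is none for any $N$.

Let $\pi:\cP_N\to\I$ be the projection onto inputs. For a simplex $\sigma\in\I$, let $\cP_N(\sigma)$ be the subcomplex induced by the states that have heard only of inputs in $\sigma$. We use the standard fact that $\cP_N(\sigma)$ is a subdivision of $\sigma$, namely its $N$-fold standard chromatic subdivision, compatibly with inclusions of faces~\cite{HKR,Kozlov}. Each of its facets is mapped onto $\sigma$ by $\pi$. As in any triangulated simplex, two facets containing a possibly empty simplex $\kappa$ are joined by a \emph{gallery around $\kappa$}. This is a sequence of facets containing $\kappa$ in which consecutive facets differ in one vertex.

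We will twice use the classical \emph{averaging} procedure for approximate agreement. Some of the processes hold points of $\mathbb{R}^d$, and they ignore the other processes. In each round, a participant replaces each coordinate by the mean of the smallest and largest values of that coordinate that it sees.

\begin{lemma}\label{lem:avg}
Each round of averaging divides the sup-norm diameter of the set of points held by at least two. If all the initial points that a process has heard of lie on a segment, possibly degenerate, then so does its current point.
\end{lemma}
\begin{proof}
In each coordinate, the values seen by two processes span nested intervals, whose midpoints differ by at most half the length of the larger one. For the second claim, the points that the process sees lie on the segment by induction. Coordinates are affine along the segment, so the new point is the midpoint of the two extreme points seen. \qed
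\end{proof}

\subsection{Obstructions and strategies}

\begin{definition}
An \emph{obstruction for $N$ rounds} is a positive sentence that is true in $\cO$ and false in $\cP_N$. The \emph{width} $w_\T(N)$ is the least number of variables of such an obstruction, or $\infty$ if there is none.
\end{definition}

Width is characterized by the existential pebble game, which takes over the role of the bisimulations of~\cite{source} and the simulations of~\cite{Hoshino}. A \emph{position} from $\M$ to $\M'$ is a map $h$ from a set of worlds of $\M$ to worlds of $\M'$, such that $X$ and $h(X)$ satisfy the same atoms, and $X\sim_aY$ implies $h(X)\sim_ah(Y)$. A position induces a well-defined map on the vertices of the worlds in its domain, which we also denote by $h$.

\begin{definition}
A \emph{$k$-strategy} is a nonempty set $\cH$ of positions, each defined on at most $k$ worlds, with the following properties. It is closed under restriction. Moreover, if $h\in\cH$ is defined on fewer than $k$ worlds and $X$ is any world, then some extension of $h$ in $\cH$ is defined on $X$.
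\end{definition}

\begin{lemma}[Kolaitis and Vardi~\cite{KV95,KV00}]\label{lem:game}
There is a $k$-strategy from $\M$ to $\M'$ if and only if every positive sentence with $k$ variables that is true in $\M'$ is true in $\M$.
\end{lemma}

This is usually stated for existential positive sentences, which are the negations of ours when each literal is regarded as a unary predicate. Thus $w_\T(N)>k$ if and only if there is a $k$-strategy from $\cP_N$ to $\cO$. A position defined on all worlds is a morphism, and the restrictions of a morphism form a strategy. So $w_\T(N)=\infty$ if $\T$ is solvable in $N$ rounds. Otherwise the width is at most the number of worlds of $\cP_N$, which gives
\begin{equation}\label{eq:trivial}
w_\T(N)\le f\,n^{nN}.
\end{equation}

\section{Equality negation task for two processes}
\label{sec:two}

The two agents $B$ and $W$ have arbitrary inputs in $\{0,1,2\}$. Their binary decisions must differ when the inputs are equal, and coincide otherwise. We show that the ability to name one world is enough to refute this task.

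Let $\same$ be the propositional formula saying that the inputs are equal. For a propositional formula $\psi$, let $C^\psi\theta$ say that $\theta$ holds at the end of every indistinguishability path that starts at the current world and consists of $\psi$-worlds only. This is a form of relativized common knowledge~\cite{BEK}. Using the binder $\downarrow\! x$ of hybrid logic~\cite{BS}, which gives the name $x$ to the current world, set
\[
\Phi\;=\;\downarrow\! x.\;C^{\same}\,K_W\,C^{\neg\same}\,K_B\,\neg x .
\]
Validity of $\Phi$ is a positive sentence with three variables. To see this, keep $x$ for the named world and $y$ for the current one, and put
\[
(E^\psi\theta)(x,y)=\forall z\,\bigl((y\not\sim_Bz\wedge y\not\sim_Wz)\vee\neg\psi(z)\vee\theta(x,z)\bigr),
\]
where $\theta(x,z)$ is obtained by exchanging $y$ and $z$. Then $C^\psi\theta$ is $\neg\psi(y)\vee\bigwedge_{j\ge0}(E^\psi)^j\theta$, and $K_a$ is translated with $y$ and $z$ as well. The sentence is $\forall x\forall y\,(x\ne y\vee C^{\same}K_WC^{\neg\same}K_B(y\ne x))$.

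\begin{theorem}\label{thm:two}
The formula $\Phi$ is an obstruction to two-process equality negation for every $N$. The width of this task is exactly $3$ for every $N$.
\end{theorem}
\begin{proof}
The formula fails at $X$ exactly when there are a path of $\same$-worlds from $X$ to some $Y$, and a path of $\neg\same$-worlds from some $Y'\sim_WY$ to some $X'\sim_BX$.

Suppose that this happens in $\cO$. Once the truth value of $\same$ is fixed, either decision determines the other. So the pair of decisions is constant along each of the two paths. Writing $d_a$ for the decision of $a$, we get
\[
d_W(X)=d_W(Y)=d_W(Y')=d_B(Y')=d_B(X')=d_B(X).
\]
This is impossible, since the inputs in $X$ are equal.

In $\cP_N$, take as first path the subdivided edge from $(B,0)$ to $(W,0)$. Take as second path the three subdivided edges through $(W,0),(B,1),(W,2),(B,0)$. These paths show that $\Phi$ is not valid in $\cP_N$.

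The lower bound is the argument of~\cite{source}. Two distinct worlds share at most one vertex, and any decision of one agent can be completed to a valid output for any inputs. Hence the positions on at most two worlds form a $2$-strategy. \qed
\end{proof}

\section{The width of an arbitrary task}
\label{sec:general}

Throughout this section, $\T$ is a finite task and $k_0=2\,n!\,f$. We show that a $k_0$-strategy for any one number of rounds yields a protocol that uses $2$-set agreement. We then show that such a protocol yields strategies with exponentially many pebbles.

\begin{definition}\label{def:sa}
In an \emph{agreement layer}, each process either submits a value or abstains, according to its state. An adversary returns one of the submitted values to each submitter, using at most two distinct values in total.

A task is \emph{solvable with $2$-set agreement} if some protocol, consisting of a fixed finite sequence of snapshot rounds and agreement layers with deterministic local computation, produces valid decisions in all its executions.

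An agreement layer has \emph{cost} $\max(0,j-2)$, where $j$ is its largest number of submitters in any execution. The cost of a protocol is the sum of these costs.
\end{definition}

\subsection{From strategies to protocols}

Fix $M\ge0$ and a $k_0$-strategy $\cH$ from $\cP_M$ to $\cO$. The processes will converge on a world of $\cP_M$, fixing its vertices a few at a time, while carrying along positions of $\cH$. The convergence scheme is modeled on that of Borowsky and Gafni~\cite{BG,SHG}, and the use of $2$-set agreement to limit concurrency is a known idea (see~\cite{GHKR}). What we need in addition is that a bounded number of pebbles suffices, whatever $M$ is.

Call a simplex $\rho$ of $\cP_M$ \emph{full} if it is a facet of $\cP_M(\pi(\rho))$. For each full $\rho$ and each input vertex $u$ with $\pi(\rho)\cup\{u\}\in\I$, fix a facet $\rho+u$ of $\cP_M(\pi(\rho)\cup\{u\})$ that contains $\rho$. If $u\in\pi(\rho)$, then $\rho+u=\rho$. Let $\Ext(\rho)$ be the set of worlds obtained from $\rho$ by zero or more such additions. This set is nonempty, its members contain $\rho$, and $\Ext(\rho+u)\subseteq\Ext(\rho)$. A member is determined by an input facet and an order on the missing vertices, so
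\begin{equation}\label{eq:ext}
|\Ext(\rho)|\le(n-1)!\,f\le k_0/4 .
\end{equation}

A \emph{node} is a triple $(\rho,h,L)$, where $\rho$ is full, $h\in\cH$ has domain $\Ext(\rho)$, and $L$ is a nonempty subset of $\chi(\rho)$. There are finitely many nodes. Two nodes $(\rho,h,L)$ and $(\rho',h',L')$ are \emph{compatible} if $h\cup h'\in\cH$. In that case, $h$ and $h'$ agree on the vertices of $\rho\cap\rho'$. The nodes are \emph{adjacent} if they are compatible and
\[
L\cap L'\ne\emptyset,\qquad L\cup L'\subseteq\chi(\rho\cap\rho').
\]
Every node is adjacent to itself.

\begin{lemma}\label{lem:path}
Let $z=(\rho,h,\{a\})$ and $z'=(\rho',h',\{b\})$ be compatible nodes, with $a\ne b$ and $\sigma=\pi(\rho)\cup\pi(\rho')\in\I$. There is a path of adjacent nodes from $z$ to $z'$ in which every node $(\tau,g,L)$ is compatible with $z$ and satisfies
\[
\rho\cap\rho'\subseteq\tau,\qquad\pi(\tau)\subseteq\sigma,\qquad L\subseteq\{a,b\}.
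\]
\end{lemma}
\begin{proof}
Choose a gallery $Y_1,\dots,Y_l$ of $\cP_M(\sigma)$ around $\rho\cap\rho'$, with $\rho\subseteq Y_1$ and $\rho'\subseteq Y_l$. Put $g_0=h$. Given $h\cup h'\cup g_{i-1}\in\cH$, inequality~\eqref{eq:ext} lets us extend this position to $\Ext(Y_i)$. This gives a position $g_i$ with domain $\Ext(Y_i)$ such that $h\cup h'\cup g_{i-1}\cup g_i\in\cH$. By restriction, $h\cup h'\cup g_i\in\cH$, so the construction continues.

Put $c_0=a$ and $c_l=b$. For $0<i<l$, the facets $Y_i$ and $Y_{i+1}$ differ in only one color, so we can choose $c_i\in\{a,b\}\cap\chi(Y_i\cap Y_{i+1})$. The path starts at $z$, visits
\[
(Y_i,g_i,\{c_{i-1}\}),\quad(Y_i,g_i,\{a,b\}),\quad(Y_i,g_i,\{c_i\})
\]
for $i=1,\dots,l$, and ends at $z'$. \qed
\end{proof}

\begin{lemma}\label{lem:protocol}
If $w_\T(M)>k_0$ for some $M$, then $\T$ is solvable with $2$-set agreement at cost at most $\binom{n-1}{2}$.
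\end{lemma}
\begin{proof}
Let $\cH$ be as above. For each unordered pair of nodes as in Lemma~\ref{lem:path}, fix one such path and a direction on it. Choose $q$ so that all these paths have length at most $2^q$.

For an input vertex $u$, let $\rho_u$ be the unique facet of $\cP_M(\{u\})$. The set $\bigcup_u\Ext(\rho_u)$ has at most $n!\,f$ worlds, since each is determined by an input facet and an order on its vertices. Fix $h_*\in\cH$ with this domain.

\emph{The protocol.} Each process is \emph{active} until it decides, and each active process has a node as its \emph{proposal}. Process $c$ with input vertex $u$ starts with $(\rho_u,h_*|_{\Ext(\rho_u)},\{c\})$. There are $n$ stages, in each of which the active processes do the following.
\begin{enumerate}
\item They submit their proposals to an agreement layer.
\item Regarding the nodes as basis vectors of a real vector space, they run $q$ rounds of averaging on the returned nodes. A process that ends at a basis vector \emph{selects} that node. A process that ends at $(1-\lambda)z+\lambda z'$ with $0<\lambda<1$ selects $z_{\lfloor\lambda l\rfloor}$, where $z=z_0,\dots,z_l=z'$ is the fixed path.
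\item Suppose that process $c$, with input vertex $u$, selects $(\rho,h,L)$. If $c\in L$, it \emph{commits} to the vertex $v$ of color $c$ in $\rho$, and decides according to the output vertex $h(v)$. Otherwise its next proposal is $(\rho+u,h|_{\Ext(\rho+u)},\{c\})$.
\end{enumerate}

\emph{Correctness.} Let $X$ be the input facet. We claim that at the start of every stage:
\begin{enumerate}[label=(\roman*)]
\item the proposals are pairwise compatible;
\item every proposal $(\rho,h,L)$ satisfies $\pi(\rho)\subseteq X$;
\item if a process has committed to $v$ and chosen the output vertex $o$, then every proposal $(\rho,h,L)$ satisfies $v\in\rho$ and $h(v)=o$.
\end{enumerate}
This holds initially. Consider a stage with at least one active process. If two distinct proposals are returned, they come from distinct active processes, and Lemma~\ref{lem:path} applies to them by (i) and (ii). By Lemma~\ref{lem:avg}, the numbers $\lambda l$ of the processes differ by at most $1$, so the selected nodes are equal or consecutive on the path. If only one proposal is returned, all active processes select it.

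In both cases the selected nodes are pairwise adjacent. By Lemma~\ref{lem:path}, they satisfy (ii), they satisfy (iii) for earlier commitments, and their sets $L$ contain only active processes. By adjacency, they also satisfy (iii) for the commitments made in this stage. Replacing $\rho$ by $\rho+u$ and restricting $h$ preserves (i)--(iii). This proves the claim.

At most two distinct nodes are selected in a stage, and their sets $L$ have a common member. That process is active, and it decides. So stage $j$ has at most $n-j+1$ submitters, every process decides, and the cost is at most $\sum_{j=3}^n(j-2)=\binom{n-1}{2}$.

Finally, let $(\rho,h,L)$ be a node selected in the last stage that has an active process. It satisfies (iii) for all $n$ commitments. Hence $\rho$ is a world with input $X$, and the chosen output vertices form the world $h(\rho)$ of $\cO$. The decisions are therefore valid for $X$. \qed
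\end{proof}

\subsection{From protocols to strategies}
\label{sec:lower}

Snapshot rounds cannot implement $2$-set agreement among three processes. They could do so, however, given a bijection between $m+1$ pigeons and $m$ holes, and a player who inspects few executions sees only a small part of this supposed bijection. Reducing the pigeonhole principle to Sperner's lemma is an idea of Dantchev~\cite{Dantchev}. We give a version that runs in $\log_2m+O(1)$ rounds and can be used as a subroutine by any number of processes.

Let $q\ge6$ and $m=2^{q-5}-1$. The \emph{pigeons} are $0,\dots,m$ and the \emph{holes} are $0,\dots,m-1$. A \emph{matching} $\mu$ is a set of pigeon--hole pairs in which no pigeon and no hole occurs twice. Put $s(x)=\min(1,\max(0,x))$. For $(x,y)\in\mathbb{R}^2$, let $\bar x=\sum_{i=0}^{m}s(x-i)$ and $\bar y=\sum_{j=0}^{m-1}s(y-j)$. These are the points of $[0,m+1]$ and $[0,m]$ nearest to $x$ and $y$. Define
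\[
F_\mu(x,y)=\sum_{(i,j)\in\mu}s(x-i)\,s(y-j)\;-\;\min(\bar x,\bar y)\;+\;\frac{1+s(y)\bigl(1-2s(x-m)\bigr)}{3}.
\]
The point $(x,y)$ \emph{queries} pigeon $i$ if $i<x<i+1$, and hole $j$ if $j<y<j+1$. It thus queries at most one of each. A matching \emph{covers} the point if it matches everything that the point queries.

The routine $R_\mu$ works as follows. Each participant has a proposal $c\in\{0,1,2\}$ and starts at the point $p_c$, where
\[
p_0=(2m+2,\;m+1),\qquad p_1=(0,\;-m-1),\qquad p_2=(0,\;m+1).
\]
It runs $q$ rounds of averaging, reaches a point $p$, and returns $\lfloor3F_\mu(p)+\frac12\rfloor\bmod3$.

\begin{lemma}\label{lem:routine}
In every run of $R_\mu$, at most two distinct values are returned. If $\mu$ covers the final point of a process, then this process returns a proposal that it has heard of, and it returns the same value under every matching $\mu'\supseteq\mu$.
\end{lemma}
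\begin{proof}
For fixed $y$, the sum in $F_\mu$ has the form $\sum_ic_is(x-i)$ with $c_i\in[0,1]$, so it is $1$-Lipschitz in $x$. The same holds in $y$. Each of the other two terms is $1$-Lipschitz for the sup norm. Hence $F_\mu$ is $4$-Lipschitz. By Lemma~\ref{lem:avg}, the final points are within $(2m+2)/2^q=1/16$ of each other. The numbers $3F_\mu(p)$ thus differ by at most $3/4$, and they round to at most two integers.

Suppose that $\mu$ covers $p=(x,y)$. A pair $(i,j)\in\mu'\setminus\mu$ involves nothing queried by $p$, so $s(x-i)s(y-j)\in\{0,1\}$. Hence $F_{\mu'}(p)\equiv F_\mu(p)\pmod1$, and the returned value is unchanged.

It remains to consider a process that has not heard of all three proposals. By Lemma~\ref{lem:avg}, its point lies on the corresponding side, or at the corresponding corner, of the triangle $p_0p_1p_2$. We compute modulo $1$.
\begin{itemize}
\item On $p_1p_2$ we have $x=0$, so $F_\mu(p)=(1+s(y))/3\in[\frac13,\frac23]$.
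\item On $p_0p_1$ we have $x=y+m+1$. If $y\le0$, the first two terms vanish. If $y\ge0$, they add up to $-\sum_js(y-j)$, taken over the unmatched holes, which is an integer. In both cases $F_\mu(p)\equiv(1-s(y))/3\in[0,\frac13]$.
\item On $p_2p_0$ we have $y=m+1$. The sum is congruent to $\bar x$, because unmatched pigeons are not queried, and $\min(\bar x,\bar y)=\bar x-s(x-m)$. So $F_\mu(p)\equiv(2+s(x-m))/3\in[\frac23,1]$.
\end{itemize}
The returned value lies in $\{1,2\}$, $\{0,1\}$ and $\{2,0\}$ respectively, and at $p_c$ it is $c$. \qed
\end{proof}

Now suppose that a protocol $\Pi$ solves $\T$ with $2$-set agreement at cost at most $r$, where $r\ge1$ is an integer. We replace its agreement layers by repetitions of the following step.

Assume that the submitters hold at most $j\ge3$ distinct values. In one snapshot round, each obtains a nonempty set $S$ of these values. The sets are nested, so each is determined by its size. The submitters with $|S|\le3$ run $R_\mu$ with proposal $|S|-1$. One that obtains $c$ replaces $S$ by the set of size $c+1$. Then every submitter keeps the least element of its set, for some fixed order. If $\mu$ covers the final points, Lemma~\ref{lem:routine} shows that each process has heard of the set it needs, and that at most $2+(j-3)=j-1$ sets remain. So at most $j-1$ values remain, all of which were submitted.

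The resulting protocol $\Pi_\mu$ uses snapshot rounds only. It has at most $r$ instances of $R_\mu$, and $N_0$ other rounds, where $N_0$ does not depend on $q$ or $\mu$. We make it total by prescribing a fixed default whenever an instruction cannot be carried out. For large $N$, take
\begin{equation}\label{eq:q}
q=\lfloor(N-N_0)/r\rfloor
\end{equation}
and add idle rounds. Then $\Pi_\mu$ assigns a decision $\delta_\mu(v)$ to each vertex $v$ of $\cP_N$.

We say that $\mu$ \emph{covers a world} $X$ if it covers every point at which $F_\mu$ is evaluated when $\Pi_\mu$ runs in the execution $X$. There are at most $nr$ such points. Put $\gamma=2nr$.

\begin{lemma}\label{lem:cover}
Let $X$ be a world of $\cP_N$ and $\mu$ a matching.
\begin{enumerate}[label=(\roman*)]
\item If $\mu$ covers $X$, then the decisions $\delta_\mu$ in $X$ are valid.
\item If $\mu$ covers $X$, there is $\nu\subseteq\mu$ with $|\nu|\le\gamma$ such that every matching containing $\nu$ covers $X$ and gives the same decisions in $X$.
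\item If $|\mu|\le m-\gamma$, then adding at most $\gamma$ pairs to $\mu$ gives a matching that covers $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), the run simulates a legal execution of $\Pi$. For (ii), let $\nu$ consist of the pairs of $\mu$ that contain a pigeon or hole queried during the run. Apply Lemma~\ref{lem:routine} to $\nu$ at each evaluation in turn. It shows that all matchings containing $\nu$ produce the same run.

For (iii), follow the run. Before each evaluation, match the queried pigeon and then the queried hole, if they are still unmatched. A free partner exists, since fewer than $m$ pairs are present. By Lemma~\ref{lem:routine}, these additions do not change the values returned earlier. \qed
\end{proof}

\begin{lemma}\label{lem:lower}
If $\T$ is solvable with $2$-set agreement at cost at most $r$, for an integer $r\ge1$, then $w_\T(N)=\Omega(2^{N/r})$.
\end{lemma}
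\begin{proof}
Let $k=\lfloor m/\gamma\rfloor$. Take a set $S$ of at most $k$ worlds and a matching $\mu$ that covers all of them. Map each $X\in S$ to the world of $\cO$ that has the inputs of $X$ and the decisions $\delta_\mu$. This world exists by Lemma~\ref{lem:cover}(i). The map is a position, because $\delta_\mu$ is a function of vertices.

The set of all these positions is nonempty and closed under restriction. Suppose that $|S|<k$. By Lemma~\ref{lem:cover}(ii), we can shrink $\mu$ to at most $(k-1)\gamma\le m-\gamma$ pairs, so that every extension still covers $S$ and gives the same decisions there. By Lemma~\ref{lem:cover}(iii), we can then extend it to cover any further world. So we have a $k$-strategy, and
\[
w_\T(N)\ge k+1\ge\frac{m+1}{\gamma}=\frac{2^{q-5}}{2nr}.
\]
The claim follows from~\eqref{eq:q}. \qed
\end{proof}

\subsection{The dichotomy}

For three processes, we first improve the upper bound~\eqref{eq:trivial}. The argument uses the standard connection between pebble games and treewidth~\cite{DKV}.

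\begin{lemma}\label{lem:upper}
If $n=3$ and $\T$ is not solvable in $N$ rounds, then $w_\T(N)\le6f\,2^N$.
\end{lemma}
\begin{proof}
In the standard chromatic subdivision of a triangle, any two corners have a common neighbor, and every vertex is a corner or is adjacent to one. So one subdivision of a pure two-dimensional complex turns a graph radius $d$ into at most $2d+1$. Hence the graph of the $N$-fold subdivided triangle has radius at most $2^{N+1}-1$.

A planar graph of radius $d$ has treewidth at most $3d+1$~\cite{RS}. Our graph therefore has a tree decomposition with bags of size at most $6\cdot2^N-1$. Forgetting inputs maps $\cP_N$ simplicially to the subdivided triangle, with at most $f$ preimages per vertex. Taking preimages gives a tree decomposition of the graph of $\cP_N$ with bags of size less than $k=6f\,2^N$.

Suppose that there is a $k$-strategy. Choose a world $X_v\ni v$ for each vertex $v$. Going down the tree, choose for each bag $U$ a position $h_U$ of the strategy on $\{X_v\mid v\in U\}$. We do this so that $h_U$ extends the restriction of the parent's position to the worlds $X_v$ with $v$ in both bags. The bags containing $v$ form a subtree, so $\delta(v)=h_U(v)$ does not depend on $U\ni v$.

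Every world $Y$ is a clique, so it lies in some bag $U$. Extending $h_U$ to $Y$ shows that $\delta(Y)$ is a world of $\cO$. Thus $\delta$ is a morphism, a contradiction. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\T$ be an unsolvable finite task for $n\ge2$ processes with $f$ input facets.
\begin{enumerate}[label=(\alph*)]
\item If $\T$ is not solvable with $2$-set agreement, then a single positive sentence with $2\,n!\,f$ variables is an obstruction for all $N$.
\item If $\T$ is solvable with $2$-set agreement, then $n\ge3$, and there is $c>0$ such that for all $N$,
\[
c\cdot2^{N/\binom{n-1}{2}}\;\le\;w_\T(N)\;\le\;f\,n^{nN}.
\]
For $n=3$, we have $w_\T(N)=\Theta(2^N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (a), Lemma~\ref{lem:protocol} shows that for each $N$ there is an obstruction with $k_0$ variables. Write them all with the same variables and take their conjunction.

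In case (b), $n=2$ is impossible. Indeed, an agreement layer could then return to each submitter its own value, and $\T$ would be solvable. By Lemma~\ref{lem:lower}, the width exceeds $k_0$ for some number of rounds. Lemma~\ref{lem:protocol} then gives a protocol of cost at most $\binom{n-1}{2}$, and a second application of Lemma~\ref{lem:lower} gives the lower bound. Small values of $N$ are absorbed into $c$, since the width is at least $1$. The upper bounds are~\eqref{eq:trivial} and Lemma~\ref{lem:upper}. \qed
\end{proof}

\begin{remark}
Consider $j$-set agreement with $2\le j<n$ and a finite set of more than $j$ input values, which is unsolvable~\cite{HKR}. It is solved at cost $n-j$ by letting $n-j+2$ fixed processes submit their inputs to an agreement layer, while the others keep theirs. So its width is $\Omega(2^{N/(n-j)})$. For large $N$, this extends the three-process result of~\cite{Hoshino} on distributed knowledge to every $n$ and to every positive logic with boundedly many variables.
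\end{remark}

\subsection{Extended DEL}

The extended framework of~\cite{source} has atoms for decisions. It reduces impossibility to the claim that no assignment of decisions to vertices satisfies the specification in every world. We now ask how hard this claim is to prove.

Take a propositional variable $\mathsf{decide}_v^d$ for each vertex $v$ of $\cP_N$ and each $d\in\Vout$. Let $\Spec_N$ consist of the clauses
\[
\bigvee_{d\in\Vout}\mathsf{decide}_v^d\qquad\text{and}\qquad\bigvee_{a\in\Ag}\neg\,\mathsf{decide}_{v_a}^{d_a},
\]
the first for every vertex $v$, and the second for every world $\{v_a\mid a\in\Ag\}$ and every vector $(d_a)$ that is invalid for its input. This set has size $2^{O(N)}$, and it is satisfiable exactly when $\T$ is solvable in $N$ rounds.

We use the following theorem of~\cite{KPW,PBI}. Consider the clauses saying that variables $x_{ij}$ describe a bijection between $m+1$ pigeons and $m$ holes. For every fixed depth there is $\eta>0$ such that, for large $m$, Frege refutations of these clauses of that depth have size at least $2^{m^\eta}$. For Sperner's lemma, its consequence for constant-depth proofs was drawn in~\cite{Dantchev}.

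\begin{theorem}\label{thm:proofs}
In case (a) of Theorem~\ref{thm:main}, $\Spec_N$ has resolution refutations of size $2^{O(N)}$. In case (b), for every fixed depth there is $\varepsilon>0$ such that, for large $N$, Frege refutations of $\Spec_N$ of that depth have size at least $2^{2^{\varepsilon N}}$.
\end{theorem}
\begin{proof}
(a) We use the argument of Atserias and Dalmau~\cite{AD}. Call a partial assignment $\alpha$ of decisions to vertices \emph{refuted} if a subclause of $\bigvee_v\neg\,\mathsf{decide}_v^{\alpha(v)}$ has a resolution derivation whose clauses have at most $nk_0+|\Vout|$ literals.

An unrefuted $\alpha$ on fewer than $nk_0$ vertices has an unrefuted extension to any further vertex $v$. Otherwise, resolving the clauses that refute its extensions with $\bigvee_d\mathsf{decide}_v^d$ would refute $\alpha$. Moreover, unrefuted assignments are closed under restriction, and they are valid on every world in their domain. If the empty assignment were unrefuted, they would therefore give a $k_0$-strategy. So the empty clause has a derivation using clauses of bounded size, and there are only $2^{O(N)}$ such clauses.

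(b) Use the notation of Section~\ref{sec:lower}, with $N$ so large that $m\ge(n+1)\gamma$. Choose a world $X_v\ni v$ for each vertex $v$. Substitute for $\mathsf{decide}_v^d$ the disjunction of the terms $\bigwedge_{(i,j)\in\nu}x_{ij}$, over all matchings $\nu$ of size at most $\gamma$ that cover $X_v$ and satisfy $\delta_\nu(v)=d$. We claim that each substituted clause has a constant-depth derivation of size $m^{O(1)}$ from the bijection clauses.

For a clause of the first kind, follow the run in $X_v$ as in Lemma~\ref{lem:cover}(iii), starting from the empty matching. Split into cases according to the partner of each queried pigeon or hole. There are at most $\gamma$ nested splits. Each branch either violates a bijection clause or yields one of the terms.

For a clause of the second kind, choose one term $\nu_a$ from each of its $n$ disjunctions. There are $m^{O(1)}$ such choices. If $\bigcup_a\nu_a$ were a matching, it would extend to a matching $\mu$ that covers the world of the clause, by Lemma~\ref{lem:cover}(iii). By Lemma~\ref{lem:cover}(ii) we would have $\delta_\mu(v_a)=d_a$ for all $a$, contrary to Lemma~\ref{lem:cover}(i). So every choice violates a bijection clause, which proves the claim.

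A refutation of $\Spec_N$ of size $S$ thus gives a refutation of the bijection clauses of size $(Sm)^{O(1)}$, with depth larger by a constant. Since $m=\Theta(2^{N/r})$, the cited bound gives the result. \qed
\end{proof}

\section{Equality negation task for three or more processes}
\label{sec:many}

Let $n\ge3$ and $1\le t<n$, and let $V\supseteq\{0,\dots,t\}$ be a finite set. In the task $\EN(n,t,V)$, every assignment of inputs from $V$ is allowed, and decisions are binary. Call an input \emph{large} if it has more than $t$ distinct values. On a large input, all decisions must be equal. On any other input, both $0$ and $1$ must be decided. This is the task of~\cite{DISC19} with thresholds $t$ and $t+1$. That paper shows that the versions with a wider gap between the thresholds are solvable.

\subsection{Unsolvability}

We use a signed count of executions, in the tradition of index and counting arguments such as~\cite{AP}. The additional step is to average this count over a suitable family of inputs.

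\begin{lemma}\label{lem:unsolvable}
The task $\EN(n,t,V)$ is unsolvable.
\end{lemma}
\begin{proof}
Suppose that it is solved in $N$ rounds.

\emph{Large inputs.} If $X$ is large, all vertices of the connected complex $\cP_N(X)$ have the same decision. Two input vertices $(a,i)$ and $(b,j)$ with $a\ne b$ and $i\ne j$ lie in a common large input, so their solo decisions agree. This relation connects all input vertices. Indeed, $(a,i)$ and $(b,i)$ are both related to $(c,j)$ for a third agent $c$ and any $j\ne i$, and $(a,i)$ is related to $(b,j)$. So the decision is the same on all large inputs. By symmetry, assume that it is $0$.

\emph{A signed count.} Forgetting inputs identifies each $\cP_N(X)$ with the same chromatic subdivision of a simplex $\Delta$. For a facet $\alpha$ of this subdivision, let $\epsilon(\alpha)$ be $1$ or $-1$ according to whether the color-preserving affine map $\alpha\to\Delta$ preserves or reverses orientation. Two facets that share $n-1$ vertices have opposite signs. The coloring is a Sperner labeling, so the oriented form of Sperner's lemma gives $\sum_\alpha\epsilon(\alpha)=1$.

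Let $\partial_a$ be the set of facets whose face without color $a$ lies on the boundary of $\Delta$. Such a face lies in the face of $\Delta$ opposite to $a$. The remaining facets come in pairs of opposite signs that share their face without color $a$. In particular, $\sum_{\alpha\in\partial_a}\epsilon(\alpha)=1$.

Consider the polynomial
\[
Q(d)=\prod_{a\in\Ag}(1-d_a)-\prod_{a\in\Ag}(-d_a).
\]
It vanishes on every nonconstant $d\in\{0,1\}^{\Ag}$. Its constant term is $1$, and each of its monomials omits some variable. We can therefore write $Q=\sum_aQ_a$, where $Q_a$ does not involve $d_a$ and has constant term $1/n$.

Let $d(X,\alpha)$ be the vector of decisions in the facet $\alpha$ with input $X$, and let $X_{-a}$ be $X$ without its vertex of color $a$. The number
\[
G_a(X_{-a})=\sum_{\alpha\in\partial_a}\epsilon(\alpha)\,Q_a(d(X,\alpha))
\]
involves only decisions in $\cP_N(X_{-a})$, so it depends only on $a$ and $X_{-a}$. Cancelling the paired facets, we obtain for every input $X$ that is not large
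\begin{equation}\label{eq:count}
\sum_{a\in\Ag}G_a(X_{-a})=\sum_\alpha\epsilon(\alpha)\,Q(d(X,\alpha))=0 .
\end{equation}

\emph{Averaging.} For $0\le j\le t-1$, say that an assignment of inputs to a set of processes has \emph{type $j$} if $j$ of them hold distinct values from $\{1,\dots,t-1\}$ and the others hold $0$. Let $\beta_j$ be the mean of $G_a(\tau)$ over all agents $a$ and all assignments $\tau$ of type $j$ to $\Ag\setminus\{a\}$.

Choose an input $X$ of type $j$ and an agent $a$, uniformly and independently. With probability $(n-j)/n$, agent $a$ holds $0$, and then $(a,X_{-a})$ is uniform of type $j$. Otherwise $(a,X_{-a})$ is uniform of type $j-1$, since each such pair has exactly $t-j$ completions. As $X$ is not large, \eqref{eq:count} gives
\[
\beta_0=0,\qquad(n-j)\,\beta_j+j\,\beta_{j-1}=0\quad(1\le j\le t-1).
\]
Hence $\beta_{t-1}=0$.

On the other hand, $t-1<n-1$, so an assignment $\tau$ of type $t-1$ to $\Ag\setminus\{a\}$ uses all the values $0,\dots,t-1$. Giving the value $t$ to $a$ completes it to a large input. So all decisions in $\cP_N(\tau)$ are $0$, and $G_a(\tau)=\frac1n\sum_{\alpha\in\partial_a}\epsilon(\alpha)=\frac1n$. Thus $\beta_{t-1}=1/n$, a contradiction. \qed
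\end{proof}

\subsection{Width}

\begin{lemma}\label{lem:cost}
The task $\EN(n,t,V)$ is solvable with $2$-set agreement at cost $1$.
\end{lemma}
\begin{proof}
Let $X$ be the input. Three fixed processes submit their input vertices to an agreement layer and keep the results. The other processes keep their own input vertices. The vertices now held form a proper subset $U$ of $X$.

In a first snapshot round, each process obtains a nonempty subset of $U$, and these subsets are nested. In a second round, the processes exchange these subsets. Let $S_a^-$ and $S_a^+$ be the smallest and largest subsets that $a$ sees. Any two processes see a common subset, so $S_a^-\subseteq S_b^+$ for all $a$ and $b$. Call $a$ \emph{early} if its own input vertex lies in $S_a^-$. A process decides $1$ if it is not early, has heard of all $n$ inputs, and finds that the input is not large. Otherwise it decides $0$.

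On a large input, every process decides $0$. Suppose that $X$ is not large. The owner of any vertex in the smallest subset of the first round is early, and it decides $0$. The owner of any vertex in $X\setminus U$ is not early. Among the processes that are not early, let $b$ have the largest view in the second round. It sees all of them, so it has heard of their inputs. The inputs of the early processes lie in $S_b^+$. Hence $b$ decides $1$. \qed
\end{proof}

\begin{theorem}\label{thm:many}
For all $n\ge3$, all $1\le t<n$ and every finite $V$ with more than $t$ elements, the task $\EN(n,t,V)$ is unsolvable, and its width is $\Omega(2^N)$. For $n=3$, its width is $\Theta(2^N)$.
\end{theorem}
\begin{proof}
Unsolvability is Lemma~\ref{lem:unsolvable}. The lower bound follows from Lemmas~\ref{lem:cost} and~\ref{lem:lower}, and the upper bound for $n=3$ is Lemma~\ref{lem:upper}. \qed
\end{proof}

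\section{Conclusion}

The absence of an epistemic obstruction can have two quite different causes. For two-process equality negation, the modal language lacks a single variable. For equality negation with three or more processes, no fixed number of variables suffices. Theorem~\ref{thm:main} shows that the width of a finite unsolvable task has no growth rate between bounded and exponential, and that solvability with $2$-set agreement separates the two cases.

Two questions remain open. For $n\ge4$, our exponential bounds have different bases, and we do not know whether unbounded width is always $\Omega(2^N)$. Also, our width bounds concern positive formulas, which cannot count, whereas Lemma~\ref{lem:unsolvable} is a counting argument that is uniform in $N$. It would be interesting to know which tasks have obstructions in a logic that can express such arguments.

\end{document}
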